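# IMPROVING ON THE BEST SAMPLE MEAN FOR GOOD SELECTION AMONG NORMAL SYSTEMS UNDER STATIC ALLOCATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks whether some selection rule makes the probability of good selection converge to one at an exponential rate that is never lower, and sometimes higher, than that of selecting the best sample mean. We consider $k$ systems with independent normal outputs and a static allocation with positive sampling ratios. With known variances, such a rule exists if and only if at least two sample means have a variance above the smallest. We give one whose error probability is also at most $1+\varepsilon$ times that of the usual rule, for every budget and all means. We find the exact limit of the largest possible gain in rate for a class of large random instances under equal allocation, and our rule attains it. Over all instances, the largest gain is a factor of order $\sqrt{k}$. With unknown variances and $k\ge3$, improvement is possible if the variances range over a known compact interval, and impossible if they are unrestricted.

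## 1 INTRODUCTION

A ranking-and-selection (R&S) procedure makes two decisions: how to allocate simulation replications, and which system to select at the end. The second is usually settled by taking the best sample mean, which we call the *sample-mean rule*. When any system within a tolerance $\delta$ of the best is acceptable, the relevant criterion is the probability of good selection (PGS). Several systems may then look acceptable, and some are estimated more precisely than others.

Kim and Eckman (2024) extend the large-deviations analysis of Glynn and Juneja (2004) to the PGS. They optimize its convergence rate over static allocations while keeping the sample-mean rule fixed. They close by suggesting that a rule using the variances and the set of good-looking systems might do better. It is easy to do better on one instance by favoring a system that happens to be good there. The substantive question is whether a rule can gain on some instances while losing on none.

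We answer this question for independent normal outputs and static allocations with positive sampling ratios. Call a rule *never worse* if its rate is at least that of the sample-mean rule on every instance. The first three results assume known variances.

- A never-worse rule can have a strictly higher rate somewhere if and only if at least two sample means have a variance above the smallest (Theorem 4). This is the generic situation for three or more systems.
- Suppose the allocation is equal, and the means and standard deviations are drawn independently from bounded ranges, with the means filling an interval longer than $\delta$. Let $\rho\in(0,1)$ be the ratio of the extreme standard deviations. As $k\to\infty$, the largest factor by which a never-worse rule can multiply the rate tends to $\big(2-\sqrt{(1+\rho^2)/2}\big)^2$. One rule attains this limit without knowing the means (Theorem 8). For $\rho=1/2$, the gain is 46%.
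- Over all instances, the largest factor has order $\sqrt k$. A gain of this order is possible even relative to the optimal rate of Kim and Eckman (Theorem 10).
- With unknown variances in a known compact set, improvement is possible exactly when the first condition holds at some point of the set. With unrestricted variances it is impossible (Theorem 7).

The reason is that a rate is determined by the likeliest error alone. Suppose a precisely estimated system looks slightly worse than the leader, and a noisier system lies a little below it. On the nearby instances where the precise system is bad, the noisy one is also bad and is the likelier mistake. We can therefore select the precise system more often without lowering the rate on those instances.

Earlier work on selection rules uses other criteria. With equal variances and sample sizes, the sample-mean rule is best among permutation-invariant rules (Bahadur and Goodman 1952). With unequal precisions, it need not be minimax (Gupta and Miescke 1988; see Joo 2025 for minimax regret) or optimal under a given prior (Peng et al. 2016). Jourdan and Degenne (2022) show that the empirical best can be a suboptimal answer in fixed-confidence linear bandits. These results do not give a rule with a fixed-budget rate at least as high on every instance.

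Our notion of admissibility is that of Imbens et al. (2025), who improve on equal allocation for correct selection by sampling adaptively. Zhao et al. (2023) bound the PGS of adaptive elimination, and Goldberger (2026) and Li and Wan (2026) compare adaptive sampling with the optimal static rate for correct selection. In this paper the data are held fixed and only the selection changes.

Section 2 develops the analysis of never-worse rules and introduces our rule. Section 3 determines when an improvement exists, Section 4 determines its size, and Section 5 concludes.

## 2 LARGE-DEVIATIONS ANALYSIS OF SELECTION RULES

### 2.1 The Sample-Mean Rule

There are $k\ge2$ systems, and System $i$ produces $N(\mu_i,\sigma_i^2)$ outputs. All outputs are independent. We take larger means to be better; negating the outputs gives the convention of Kim and Eckman (2024). Fix $\delta>0$. System $i$ is *bad* under $\mu$ if $\mu_i<\max\mu-\delta$, and *good* otherwise.

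Given a budget $n$, System $i$ receives $n\alpha_i$ replications, where $\alpha_i>0$ and $\sum_i\alpha_i=1$. As is customary, we ignore integrality. Put
$$v_i=\sigma_i^2/\alpha_i,\qquad s_i=\sqrt{v_i},\qquad \|x\|^2=\sum_i x_i^2/v_i .$$
Distances between mean vectors refer to this norm. The vector $X_n$ of sample means has independent $N(\mu_i,v_i/n)$ coordinates.

A selection rule $\pi$ maps the outputs to a system, for each $n$ and possibly at random. It may use $\delta$, $\alpha$ and, except in Section 3.2, the variances. Its probability of bad selection is $\mathrm{PBS}_n^\pi(\mu)$, which is one minus its PGS. Its rate is
$$\mathrm{LDR}^\pi(\mu)=\liminf_{n\to\infty}-\tfrac1n\log \mathrm{PBS}_n^\pi(\mu).$$
The superscript $0$ denotes the sample-mean rule. A rule is *never worse* if $\mathrm{LDR}^\pi\ge\mathrm{LDR}^0$ on every instance. It *dominates* the sample-mean rule if the inequality is also strict on some instance. If no rule dominates it, the sample-mean rule is *rate-admissible*.

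Call System $j$ a *leader* at $x\in\mathbb R^k$ if $x_j=\max x$, and let $C_j$ be the closed convex cone of such points. To reach $C_j$ from $\nu$, move coordinate $j$ to some level $y$ and lower all higher coordinates to $y$. Writing $u_+=\max(u,0)$, this gives
$$\operatorname{dist}(\nu,C_j)^2=\min_y\Big\{\frac{(y-\nu_j)_+^2}{v_j}+\sum_{i=1}^k\frac{(\nu_i-y)_+^2}{v_i}\Big\},\tag{1}$$
with a minimizer in $[\nu_j,\max\nu]$. Since $C_j\subseteq\{x:x_j\ge x_i\}$, we also have
$$\operatorname{dist}(\nu,C_j)\ge\frac{\nu_i-\nu_j}{\sqrt{v_i+v_j}}.\tag{2}$$
Let $r(\mu)$ be the minimum of $\operatorname{dist}(\mu,C_j)$ over the bad systems $j$. Instances with no bad system are trivial and are omitted from rate comparisons.

**Lemma 1** Let $a=\sqrt n\,r(\mu)$. For every $u\ge0$,
$$\mathrm P\big(\sqrt n\|X_n-\mu\|\ge u\big)\le e^{-(u-\sqrt k)_+^2/2},\qquad \mathrm{PBS}_n^0(\mu)\ge2^{-k}e^{-a^2/2-a\sqrt k}.$$
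Hence $\mathrm{LDR}^0(\mu)=r(\mu)^2/2$. Moreover, for $\varepsilon\in(0,1)$ and $\lambda_\varepsilon=\sqrt k+\sqrt{2k+2\log(1/\varepsilon)}$,
$$\mathrm P\big(\|X_n-\mu\|\ge r(\mu)+\lambda_\varepsilon/\sqrt n\big)\le\varepsilon\,\mathrm{PBS}_n^0(\mu).\tag{3}$$

*Proof.* The first bound is Gaussian concentration for the Euclidean norm $|Z|$ of a standard normal vector $Z$.

For the second, let the bad System $j$ and the point $p\in C_j$ attain $r(\mu)$. Then $C_j$ contains $p+\Omega$, where $\Omega=\{z:z_j\ge0,\ z_i\le0\text{ for }i\ne j\}$. Shifting the normal density, and then using symmetry and Jensen's inequality, gives
$$\mathrm P(X_n\in C_j)\ge e^{-a^2/2}\,\mathrm E\big[e^{-a|Z|};Z\in\Omega\big]\ge2^{-k}e^{-a^2/2-a\sqrt k}.$$
A bad leader requires $\|X_n-\mu\|\ge r(\mu)$, so the rate follows. Taking $u=a+\lambda_\varepsilon$ gives (3). ∎

The quantity $r(\mu)^2/2$ is the objective $\mathrm{LDR}^{\rm pgs}(\alpha)$ of Kim and Eckman (2024), and (1) corresponds to the formula they take from Kim et al. (2022).

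### 2.2 Safe Selections

Call System $i$ *unsafe* at $x$ if there is a mean vector $\nu$ such that
$$i\text{ is bad under }\nu\quad\text{and}\quad\|x-\nu\|<r(\nu).$$
We call $\nu$ a *witness*. If there is no witness, System $i$ is *safe* at $x$. Let $U_i$ be the open set of points at which System $i$ is unsafe.

A leader is always safe, by the definition of $r$. Multiplying all the $v_i$ by a common factor does not change safety. Define
$$r^+(\mu)=\inf\{\|x-\mu\|:\text{every system that is good under }\mu\text{ is unsafe at }x\}.$$

The next theorem applies a familiar principle for achievable error exponents (Hoeffding 1965; Feder and Merhav 2002; Komiyama et al. 2022). The work in later sections lies in deciding which systems are safe.

**Theorem 2** A rule that always selects a system safe at $X_n$ is never worse. For each $\mu$, the maximum of $\mathrm{LDR}^\pi(\mu)$ over never-worse rules is $r^+(\mu)^2/2$.

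*Proof.* If a system that is bad under $\nu$ is safe at $X_n$, then $\|X_n-\nu\|\ge r(\nu)$. Lemma 1 gives the first claim. Now fix $\mu$, and consider the rule that selects a safe system good under $\mu$ if there is one, and a leader otherwise. It is never worse, and its rate at $\mu$ is at least $r^+(\mu)^2/2$.

For the converse we use the standard change of measure. If events have probability bounded away from zero under means $x$, then their probability under means $\nu$ is at least $\exp(-n\|x-\nu\|^2/2-o(n))$. This holds, also along subsequences, because the log-likelihood ratio divided by $n$ converges in probability to $\|x-\nu\|^2/2$.

Let $\pi$ be never worse, and let System $i$ be unsafe at $x$. Under means $x$, the probability of selecting $i$ must tend to zero. Otherwise the rate at a witness $\nu$ would be below $r(\nu)^2/2$. Thus, if every system good under $\mu$ is unsafe at $x$, then under $x$ the rule selects a system bad under $\mu$ with probability tending to one. A second change of measure gives $\mathrm{LDR}^\pi(\mu)\le\|x-\mu\|^2/2$. ∎

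**Remark 1** For correct selection, where $\delta=0$, the point $x$ is itself a witness against every system that is not a leader. Then $r^+=r$, so the improvements below require a positive tolerance.

### 2.3 A Rule with a Finite-Sample Guarantee

Our rule nominates a precisely estimated system and selects it if it is safe by a small margin. We denote it by the superscript $A$.

**Algorithm 1** Safe Override, with parameters $q\in\{1,\dots,k\}$ and $\varepsilon\in(0,1)$

1. Let $Q$ contain the $q$ systems with the smallest $v_i$, breaking ties by index.
2. Let the *candidate* $c$ be a member of $Q$ with the largest sample mean.
3. If $\operatorname{dist}(X_n,U_c)\ge\lambda_\varepsilon/\sqrt n$, return $c$. Otherwise return a leader at $X_n$.

**Theorem 3** Algorithm 1 has the following properties.

(i) For all $n$ and $\mu$, $\mathrm{PBS}_n^A(\mu)\le(1+\varepsilon)\mathrm{PBS}_n^0(\mu)$. In particular, it is never worse.

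(ii) Suppose that, whenever $\|x-\mu\|<R$ and $c$ is a possible candidate at $x$, System $c$ is good under $\mu$. Suppose also that $c$ is safe throughout a neighborhood of each such $x$ that has a bad leader. Then $\mathrm{LDR}^A(\mu)\ge R^2/2$.

*Proof.* If $c$ is bad under $\mu$, then $U_c$ contains the open ball of radius $r(\mu)$ about $\mu$. Passing the test in Step 3 then requires $\|X_n-\mu\|\ge r(\mu)+\lambda_\varepsilon/\sqrt n$. Part (i) follows from (3).

For (ii), fix $R'<R$. For each $c$, the points with $\|x-\mu\|\le R'$, a bad leader, and possible candidate $c$ form a compact set. The function $\operatorname{dist}(\cdot,U_c)$ is positive there, so it is bounded away from zero. For large $n$, the selection is therefore good whenever $\|X_n-\mu\|\le R'$. Apply Lemma 1 and let $R'\uparrow R$. ∎

**Remark 2** No improvement is possible with $\varepsilon=0$. Let $e_i$ be the $i$th coordinate vector, take $t>\delta/\min_i v_i$, and give the mean vector $tv_ie_i$ prior weight proportional to $\exp(nt^2v_i/2)$. Only System $i$ is good there, and the posterior weight is proportional to $\exp(ntX_{n,i})$. The sample-mean rule is thus the almost surely unique Bayes rule for this prior.

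## 3 WHEN CAN THE SAMPLE-MEAN RULE BE IMPROVED?

### 3.1 Known Variances

**Theorem 4** With known variances and a positive static allocation, the sample-mean rule is rate-admissible if and only if at most one of $v_1,\dots,v_k$ exceeds $\min_i v_i$. In every other case, Algorithm 1 with $q=1$ dominates it and has a strictly higher rate on a nonempty open set of means.

The proof uses two lemmas. The first identifies unsafe systems.

**Lemma 5** Let $j$ be a leader at $x$ and let $x_i<x_j$. System $i$ is unsafe at $x$ under any one of the following conditions.

(a) $\delta-(x_j-x_i)<\delta\sqrt{(v_i+v_j)/(2\max v)}$. This includes the case $x_j-x_i\ge\delta$.

(b) $v_l\le v_i$ for every $l$ with $x_l<x_i$.

(c) There is $b\ne i$ with $x_b\ge x_i$ such that $x_j-x_l>\delta(s_j+s_l)/\sqrt{v_b+v_i}$ for every $l$ with $x_l<x_i$.

*Proof.* Call System $l$ *weakly bad* under $\nu$ if $\nu_l\le\max\nu-\delta$. It suffices to find $\nu$ under which $i$ is weakly bad and
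$$\|\nu-x\|<\operatorname{dist}(\nu,C_l)\quad\text{for every weakly bad }l.\tag{4}$$
Indeed, lowering $\nu_i$ slightly then gives a witness. If $x_j-x_i\ge\delta$, take $\nu=x$.

Assume now that $x_j-x_i<\delta$. In cases (a) and (b), put $b=j$. Let $\nu=x+t(v_be_b-v_ie_i)$, where $t>0$ is chosen so that $\nu_b-\nu_i=\delta$. Then $i$ is weakly bad, and
$$\|\nu-x\|=\frac{\delta-(x_b-x_i)}{\sqrt{v_b+v_i}}.$$
The point $x$ is the unique projection of $\nu$ onto the half-space $\{z:z_b-z_i\le x_b-x_i\}$. This half-space contains $C_i$, and $x\notin C_i$. Hence (4) holds for $l=i$.

Since $\max\nu<x_i+\delta$, any other weakly bad $l$ has $\nu_l=x_l<x_i$. We verify (4) for such $l$ in each case.

In case (a), (2) gives $\operatorname{dist}(\nu,C_l)\ge\delta/\sqrt{2\max v}>\|\nu-x\|$.

In case (b), $\max\nu=\nu_i+\delta$, so $\nu_l\le\nu_i$. Since also $v_l\le v_i$, (1) gives $\operatorname{dist}(\nu,C_l)\ge\operatorname{dist}(\nu,C_i)$.

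In case (c), (2) gives $\operatorname{dist}(\nu,C_l)\ge(x_j-x_l)/(s_j+s_l)>\|\nu-x\|$. ∎

The second lemma finds a tie near which a precisely estimated system remains safe. We state it uniformly in the variances for use in Section 3.2.

**Lemma 6** Let $\mathcal V\subset(0,\infty)^k$ be compact and let $v^*\in\mathcal V$. Suppose $b,c,l$ are distinct and $v_b^*,v_l^*>v_c^*$. There are points $x^*\in C_b\cap C_c$ and $\mu^*$, constants $\kappa,K>0$, and a Euclidean ball $\mathcal N$ centered at $v^*$ with the following properties.

(i) System $b$ is the only bad system for all means near $\mu^*$. Under $v^*$, the projection of $\mu^*$ onto $C_b$ is $x^*$.

(ii) Let $v\in\mathcal V$ and let $c$ be bad under $\nu$. If $v\in\mathcal N$ or $\|\nu-x^*\|\ge K$, then $\|\nu-x^*\|\ge r(\nu)+\kappa$. Here the norm and $r$ are computed under $v$.

*Proof.* First work under $v=v^*$. Put $V=v_b+v_c$ and $t_0=\delta/V$. Because $v_b,v_l>v_c$, we can choose $D$ with
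$$t_0v_c<D<t_0\min\Big\{v_b,\ \sqrt{V(v_b+v_l)}-v_b\Big\}.$$
Let $x_b^*=x_c^*=0$, and let all other coordinates of $x^*$ be $-D$. Set $\mu^*=x^*+t_1(v_ce_c-v_be_b)$, where $t_1>t_0$ is close enough to $t_0$ that $t_1v_c+D<\delta$. This gives (i).

Only one constraint of $C_c$ is active at $x^*$. The points whose projection onto $C_c$ is $x^*$ therefore form the ray
$$\nu^t=x^*+t(v_be_b-v_ce_c),\qquad t\ge0.$$
For $t\ge t_0$, System $l$ is bad under $\nu^t$, since $tv_b+D>\delta$. Projecting $\nu^t$ onto $\{z:z_l\ge z_b\}$ puts coordinates $b$ and $l$ at the level $v_b(tv_l-D)/(v_b+v_l)$. This level is positive because $D<t_0v_l$, so the projection lies in $C_l$. Thus
$$\operatorname{dist}(\nu^t,C_l)=\frac{tv_b+D}{\sqrt{v_b+v_l}}<t\sqrt V=\|\nu^t-x^*\|\qquad(t\ge t_0).\tag{5}$$

Whenever $c$ is bad, $r(\nu)\le\operatorname{dist}(\nu,C_c)\le\|\nu-x^*\|$. If (ii) fails for all $\kappa$, $K$ and $\mathcal N$, there are sequences $v^{(m)}\to v\in\mathcal V$ and $\nu^{(m)}$, with $c$ bad, such that
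$$R_m-r(\nu^{(m)})\to0,\qquad R_m:=\|\nu^{(m)}-x^*\|.$$
After passing to a subsequence, one of two cases holds.

*Case 1: $\nu^{(m)}\to\nu$ and $v=v^*$.* Then $\operatorname{dist}(\nu,C_c)=\|\nu-x^*\|$, so $\nu=\nu^t$ for some $t$. Since $c$ is weakly bad under $\nu$, we have $t\ge t_0$. System $l$ is then bad under $\nu^{(m)}$ for large $m$, and (5) gives a contradiction.

*Case 2: $R_m\to\infty$ and $(\nu^{(m)}-x^*)/R_m\to u$.* In the inner product given by $v$, each fixed $z\in C_c$ satisfies
$$R_m-o(1)\le\|\nu^{(m)}-z\|=R_m-\langle u,z-x^*\rangle+o(1).$$
Hence $u$ is the unit outward normal of $C_c$ at $x^*$, namely $u=(v_be_b-v_ce_c)/\sqrt{v_b+v_c}$. System $l$ is again bad for large $m$. Lowering $u_b$ to zero gives a point of $C_l$, so
$$\limsup_m\frac{r(\nu^{(m)})}{R_m}\le\operatorname{dist}(u,C_l)\le\sqrt{\frac{v_b}{v_b+v_c}}<1.$$
This is a contradiction. ∎

*Proof of Theorem 4.* Suppose at least two of the $v_i$ exceed the minimum. Apply Lemma 6 with $\mathcal V=\{v\}$ and $Q=\{c\}$. System $c$ is safe throughout the open ball of radius $\kappa$ about $x^*$. By the projection property, every $x\in C_b$ satisfies
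$$\|x-\mu^*\|^2\ge r(\mu^*)^2+\|x-x^*\|^2.$$
For $\mu$ near $\mu^*$, Theorem 3(ii) therefore applies with $R=\sqrt{r(\mu^*)^2+\kappa^2}-\|\mu-\mu^*\|$. This exceeds $r(\mu)$ on a neighborhood of $\mu^*$.

Now suppose at most one $v_i$ exceeds the minimum. By Theorem 2, it suffices to show that $r^+(\mu)\le r(\mu)$ for every $\mu$. Let the bad System $j$ and the level $y$ in (1) attain $r(\mu)$. For small $\eta>0$, put $x_j=y+\eta$. For $i\ne j$, put $x_i=y-\eta$ if $\mu_i=y$, and $x_i=\min(\mu_i,y)$ otherwise. Then $j$ is the unique leader at $x$, and
$$\|x-\mu\|^2=r(\mu)^2+2\eta(y-\mu_j)/v_j+O(\eta^2).$$

Let $i$ be good under $\mu$. If $v_i\ne v_j$, then either $i$ or $j$ is the only system above the minimum. In both cases Lemma 5(b) shows that $i$ is unsafe.

If $v_i=v_j$, obtain $\nu$ by exchanging $\mu_i$ and $\mu_j$. Then $i$ is bad under $\nu$, we have $r(\nu)=r(\mu)$, and
$$\|x-\nu\|^2=r(\mu)^2-\frac2{v_j}\Big[(\mu_i-\mu_j)(x_j-x_i)-\eta(y-\mu_j)\Big]+O(\eta^2).$$
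The bracket equals $\eta(\mu_i-y)$ if $\mu_i>y$, equals $\eta(\mu_i-\mu_j)$ if $\mu_i=y$, and has a positive limit if $\mu_i<y$. So $\nu$ is a witness for small $\eta$. All good systems are thus unsafe at $x$, and we let $\eta\downarrow0$. ∎

### 3.2 Unknown Variances

Suppose now that $v$ is only known to lie in a set $\mathcal V$. An instance is a pair $(\mu,v)\in\mathbb R^k\times\mathcal V$, and domination refers to all such pairs.

**Theorem 7** Fix a positive static allocation.

(i) If $\mathcal V\subset(0,\infty)^k$ is compact, the sample-mean rule is dominated if and only if some $v\in\mathcal V$ has at least two entries above its minimum. The dominating rule can be chosen so that $\mathrm{PBS}_n^\pi\le(1+o(1))\mathrm{PBS}_n^0$ uniformly over all instances.

(ii) If $\mathcal V=(0,\infty)^k$, the sample-mean rule is rate-admissible.

In particular, suppose each variance ranges over a known nondegenerate compact interval in $(0,\infty)$. Then the sample-mean rule is dominated for every $k\ge3$ and every positive static allocation.

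*Proof.* (i) Necessity follows by applying Theorem 4 to each fixed $v$. For sufficiency, apply Lemma 6 at a suitable $v^*$. Let $\hat v_i$ be the sample variance of System $i$ divided by $\alpha_i$. The vector $\hat v$ is independent of $X_n$.

Let $\mathcal N'$ be the ball concentric with $\mathcal N$ and of half its radius. By chi-squared tail bounds and compactness, there is $\beta>0$ such that, for all large $n$,
$$\sup_{v\in\mathcal V\setminus\mathcal N}\mathrm P_v(\hat v\in\mathcal N')\le e^{-\beta n},\qquad \mathrm P_{v^*}(\hat v\notin\mathcal N')\le e^{-\beta n}.$$
Put $\eta=\min\{\kappa/2,\beta/(2K)\}$. Choose a neighborhood $O$ of $x^*$ on which $\|x-x^*\|\le\eta$ for every $v\in\mathcal V$. The rule selects $c$ on the event $E=\{X_n\in O,\ \hat v\in\mathcal N'\}$, and a leader otherwise.

This rule makes additional errors only on $E$, and only at instances $(\nu,v)$ where $c$ is bad. If Lemma 6(ii) applies, then $E$ implies $\|X_n-\nu\|\ge r(\nu)+\kappa/2$. By (3), $\mathrm P(E)/\mathrm{PBS}_n^0\to0$ uniformly over these instances.

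At the remaining instances, $v\notin\mathcal N$ and $r(\nu)<K$, and $E$ implies $\|X_n-\nu\|\ge r(\nu)-\eta$. Lemma 1 and independence give
$$\mathrm P(E)/\mathrm{PBS}_n^0\le2^k\exp\big(nK\eta+2K\sqrt{nk}-\beta n\big)\to0.$$

Finally, an error at $(\mu^*,v^*)$ requires either $X_n\in C_b\setminus O$, or both $X_n\in C_b$ and $\hat v\notin\mathcal N'$. Each event has a rate above $r(\mu^*)^2/2$.

(ii) Fix an instance $(x,v)$ with a unique leader $j$, and fix $i\ne j$. Construct a second instance with $\nu_j=x_j+tv_j$ and $\nu_i=x_i-tv_i$, leaving these two variances unchanged. Give every other System $l$ the mean $\nu_j$ and the variance $\sigma_l^2+(\nu_j-x_l)^2$.

The Kullback–Leibler divergence of the first instance from the second, per unit of budget, is $t^2(v_i+v_j)/2+O(\log t)$. For large $t$, only $i$ is bad at the second instance. By (2), the sample-mean rule has rate at least $t^2(v_i+v_j)/2+t(x_j-x_i)$ there, which exceeds the divergence.

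The change of measure in Theorem 2 now shows that a never-worse rule selects $j$ with probability tending to one under $(x,v)$. Given $(\mu,v)$, apply this to interior points $x$ of the nearest bad cone. A second change of measure gives $\mathrm{LDR}^\pi\le r(\mu)^2/2$. ∎

## 4 THE SIZE OF THE IMPROVEMENT

We return to known variances. Both results of this section use two inequalities that every witness satisfies. Let $\nu$ be a witness against System $c$ at $x$, and define
$$T_i(y)=\big[(\nu_i-x_i)^2-(\nu_i-y)_+^2\big]/v_i .$$
Since $\|\nu-x\|<r(\nu)$, (1) shows that, for every $y$ and every $l$ that is bad under $\nu$,
$$\sum_iT_i(y)<(y-\nu_l)_+^2/v_l.\tag{6}$$

If $x_i\le y$, then $v_iT_i(y)\ge|\nu_i-x_i|\min\{|\nu_i-x_i|,\,y-x_i\}\ge0$. If $x_i>y$, then $v_iT_i(y)\ge-2(x_i-y)(\nu_i-y)_+$. Take $l=c$ and $y=x_c$ in (6). The term $T_c(x_c)$ cancels the right side, leaving
$$\sum_{i:\,x_i<x_c}\frac{|\nu_i-x_i|\min\{|\nu_i-x_i|,\,x_c-x_i\}}{v_i}<2\sum_i\frac{(x_i-x_c)_+(\nu_i-x_c)_+}{v_i}.\tag{7}$$
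This limits how many of the systems below $c$ a witness can move.

### 4.1 Large Random Instances

For $\rho\in(0,1)$, define
$$\eta^*(\rho)=1-\sqrt{(1+\rho^2)/2}.$$
Note that $0<\eta^*(\rho)<\min\{(1-\rho)/2,\ 0.3\}$.

**Theorem 8** Let $\mu_1,\mu_2,\dots$ be i.i.d., with support a bounded interval of length greater than $\delta$. Independently, let $\sigma_1,\sigma_2,\dots$ be i.i.d., with a support whose minimum and maximum satisfy $0<\sigma_{\min}<\sigma_{\max}<\infty$. Put $\rho=\sigma_{\min}/\sigma_{\max}$. Allocate equally among the first $k$ systems, with known variances, and run Algorithm 1 with $q=\lceil\sqrt k\rceil$. Almost surely,
$$\lim_{k\to\infty}\frac{\mathrm{LDR}^A(\mu)}{\mathrm{LDR}^0(\mu)}=\lim_{k\to\infty}\ \max_{\pi\text{ never worse}}\frac{\mathrm{LDR}^\pi(\mu)}{\mathrm{LDR}^0(\mu)}=\Big(2-\sqrt{\tfrac{1+\rho^2}2}\Big)^2.$$

Here "never worse" still refers to all mean vectors. The maximum includes rules tailored to the realized $\mu$, and Algorithm 1 matches them in the limit. The factor is about 1.46 at $\rho=1/2$ and 1.57 at $\rho=1/3$, and it tends to about 1.67 as $\rho\downarrow0$.

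The main step is an explicit test for safety. By rescaling the outputs, and then all the $v_i$, we may assume that $\delta=1$ and $s_i\le1$.

**Proposition 9** Let $\delta=1$ and $s_i\le1$ for all $i$. Suppose $s_c\le\rho<1$ and $0<\eta<\eta^*(\rho)$. Put
$$\psi=\min\Big\{\frac{(1-\eta)^2}{1+\rho^2}-\frac12,\ \frac{(1/2-\eta)^2}{\rho^2}-\frac14\Big\}>0,$$
and fix $0<w\le\psi/24$. Suppose a level $z$ satisfies $z\le x_c$ and $\max x\le z+\eta$. Suppose also that each window
$$[z-(m+1)w,\ z-mw],\qquad m=1,\dots,\lceil1/w\rceil+5,$$
contains more than $2w^{-2}\sum_i(x_i-z)_+/v_i$ coordinates $x_l$ with $s_l\ge1-w$. Then $c$ is safe at $x$.

*Proof.* Translate so that $z=0$, and suppose $\nu$ is a witness. Put
$$h=\max\nu,\qquad d=(1-h)_+,\qquad H=h+d=\max(1,h).$$

Call System $l$ *displaced* if $|\nu_l-x_l|>wH$. Each displaced system in a window contributes at least $w^2H$ to the left side of (7). The right side is at most $2H\sum_i(x_i)_+/v_i$. Every window therefore contains an undisplaced system with $s_l\ge1-w$.

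The first window shows that $h\ge-3w$, so $d\le1+3w$. The window with $m=\lceil d/w\rceil+2$ then supplies a System $l$ with $s_l\ge1-w$ and
$$-d-5wH\le\nu_l\le-d-2w+wH<h-1.$$
In particular, $l$ is bad under $\nu$.

Apply (6) to this $l$ with $y=\max\{\eta,(h-d)/2\}$. All the $T_i(y)$ are nonnegative. Since $\nu_c<h-1$ and $x_c\ge0$, we have $T_c(y)\ge d^2/\rho^2$. A best system under $\nu$ contributes at least $(h-\eta)_+^2-(h-y)_+^2$.

Since $w\le1/48$ and $y+d\le3H/2$, the right side of (6) is at most
$$\Big(\frac{y+d+5wH}{1-w}\Big)^2\le(y+d+7wH)^2\le(y+d)^2+24wH^2.$$
It follows that
$$\Psi:=d^2/\rho^2+(h-\eta)_+^2-(h-y)_+^2-(y+d)^2<\psi H^2.\tag{8}$$

If $(h-d)/2\ge\eta$, then $h-y=y+d=H/2$. The Cauchy–Schwarz inequality gives
$$\Psi\ge\frac{(H-\eta)^2}{1+\rho^2}-\frac{H^2}2\ge\psi H^2.$$
Otherwise $y=\eta$, $H=1$ and $d>1/2-\eta$, so
$$\Psi=\frac{d^2}{\rho^2}-(\eta+d)^2\ge d^2\Big(\frac1{\rho^2}-\frac1{(1-2\eta)^2}\Big)\ge\psi.$$
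Both cases contradict (8). ∎

*Proof of Theorem 8.* Normalize so that $\delta=1$, the support of the means has right endpoint $0$, and $s_i=\sigma_i/\sigma_{\max}\in[\rho,1]$. All statements below hold almost surely for large $k$. Every bad system has mean below $-1$.

*Upper bounds.* There are bad systems $j=j_k$ with $\mu_j\to-1$ and $s_j\to1$. Raising $\mu_j$ to $0$ shows that $r(\mu)\le1+o(1)$.

Raise it instead to a fixed $\eta'>\eta^*(\rho)$. Since $1-\eta'<\sqrt{(\rho^2+s_j^2)/2}$ for large $k$, Lemma 5(a) makes all other systems unsafe. Hence
$$\limsup_k r^+(\mu)\le1+\eta^*(\rho).$$

*Lower bounds.* Fix $0<\eta<\eta^*(\rho)$, and choose $\rho'\in(\rho,1)$ with $\eta<\eta^*(\rho')$. All members of $Q$ have $s_i\le\rho'$. Choose $w$ as in Proposition 9 for $(\rho',\eta)$, small enough that $[-1-7w,0]$ lies in the support of the means.

By the strong law, there is $\beta>0$ such that the middle third of each window with $z=0$ contains at least $\beta k$ means of systems with $s_i\ge1-w$. Fix a small $\tau\in(0,w/6)$. The number of members of $Q$ with $\mu_i>-\tau/2$ tends to infinity. This follows from independence, a binomial tail bound, and the Borel–Cantelli lemma.

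Let $B=\{x:\|x-\mu\|<2\}$. At any $x\in B$, at most $4/u^2$ coordinates differ from those of $\mu$ by $u$ or more. Therefore, throughout $B$, every candidate has $x_c>-\tau$, and the $\lceil\sqrt k\rceil$th largest coordinate $z'$ lies in $(-\tau,\tau)$. A bad leader in $B$ must thus have risen by more than $1-\tau$, so $r(\mu)\ge1-\tau$. Hence $r(\mu)\to1$.

For $c\in Q$, consider the open set
$$O_c=\{x\in B:x_c>-\tau,\ \max x<\eta-\tau\}.$$
At $x\in O_c$, take $z=\min(x_c,z')$. Then $|z|<\tau$ and $\max x<z+\eta$. Each window contains at least $\beta k-144/w^2$ coordinates with $s_l\ge1-w$, whereas
$$\sum_i(x_i-z)_+/v_i\le(\tau k+2\sqrt k)/\rho^2.$$
If $\tau<\beta w^2\rho^2/4$, Proposition 9 shows that $c$ is safe on $O_c$.

Now let $\|x-\mu\|<1+\eta-\tau$. Since $1+\eta<1/\rho'$, we may assume $(1-\tau)/\rho'>1+\eta$. No bad member of $Q$ can then reach $-\tau$, so every candidate $c$ is good. If a leader is bad, then $\max x<\eta-\tau$, so $x\in O_c$. Theorem 3(ii) applies with $R=1+\eta-\tau$.

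Let $\tau\downarrow0$ and $\eta\uparrow\eta^*(\rho)$. Together with the upper bounds and Theorem 2, this gives both limits. ∎

**Remark 3** We do not know an efficient way to compute $\operatorname{dist}(x,U_c)$ in general. However, for fixed $(\rho',\eta,w)$, the test of Proposition 9 at $z=\min(x_c,z')$ takes $O(k)$ operations. Using it in Step 3 gives a never-worse rule by Theorem 2. The proof above shows that this rule has a limiting gain of at least $(1+\eta)^2$, which can be made arbitrarily close to the optimum.

### 4.2 The Largest Possible Gain

Without restrictions on the instance, the gain is unbounded in $k$.

**Theorem 10** Assume known variances and fix $\delta>0$.

(i) For every positive static allocation, every never-worse rule satisfies $\mathrm{LDR}^\pi(\mu)\le38\sqrt k\,\mathrm{LDR}^0(\mu)$ for all $\mu$.

(ii) There is an absolute constant $c_0>0$ with the following property. For all sufficiently large $k$, there are means, variances and a positive static allocation for which Algorithm 1 with $q=1$ satisfies
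$$\mathrm{LDR}^A(\mu)\ge c_0\sqrt k\,\max_{\alpha'}\mathrm{LDR}^{\rm pgs}(\alpha').$$
The maximum is the best rate of the sample-mean rule over all static allocations, including those with zero ratios.

*Proof of (i).* Rescale $v$ so that $r(\mu)=1$, let System 1 be best, and put $M=k^{1/4}$. Let the bad System $j_0$ and the level $y$ in (1) attain $r(\mu)$. Then $y-\mu_{j_0}\le s_{j_0}$, and $\mu_i-y\le s_i$ for all $i$.

Among the bad systems with $\mu_j+2s_j\ge y$, choose $j$ with the largest $s_j$. System $j_0$ is eligible, so $s_j\ge s_{j_0}$. Define
$$x_i=\begin{cases}y+4Ms_j,&i=j,\\ y,&i\text{ good and }s_i>Ms_j,\\ \min(\mu_i,y),&\text{otherwise.}\end{cases}$$

Coordinate $j$ contributes at most $(4M+2)^2$ to $\|x-\mu\|^2$. The lowered coordinates contribute at most $1$ in total. Each raised good coordinate moves by at most $y-\mu_{j_0}\le s_j<s_i/M$. Hence
$$\|x-\mu\|^2\le(4M+2)^2+1+k/M^2\le38\sqrt k.$$
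By Theorem 2, it remains to show that every good system is unsafe at $x$.

If $4Ms_j\ge\delta$, this follows from Lemma 5(a). Otherwise $s_j<\delta/4$. Since $\delta<\mu_1-\mu_{j_0}\le s_1+s_j$, we then have $\delta/s_1<2$.

Every $l$ with $x_l<y$ satisfies $x_j-x_l\ge2(s_j+s_l)$. This is immediate if $s_l\le Ms_j$. If $s_l>Ms_j$, then $l$ is bad, and the choice of $j$ forces $y-\mu_l>2s_l$, which again gives the inequality.

Note that $x_1=y$. Apply Lemma 5(c) with $b=1$ to each good $i\ne1$, and with $b=j$ to $i=1$. In each case $\delta/\sqrt{v_b+v_i}<2$, so $i$ is unsafe. ∎

Part (ii) needs one more property of witnesses.

**Lemma 11** Suppose $s_i\le1$ for all $i$, and let $\nu$ be a witness at $x$. Suppose two distinct systems $l,l'$ with $s_l=s_{l'}=1$ are bad under $\nu$ and satisfy $x_l,x_{l'}\ge\max x-D$, where $D>0$. Then
$$\max\nu<\max x+5D\qquad\text{and}\qquad\|\nu-x\|<21D.$$

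*Proof.* Assume $\nu_l\ge\nu_{l'}$, and put $u=(\max x-D-\nu_l)_+$. Both $|\nu_l-x_l|$ and $|\nu_{l'}-x_{l'}|$ are at least $u$, so $u\le\|\nu-x\|/\sqrt2$.

Take $y=\max x+D$ in (6). All the $T_i(y)$ are nonnegative, which forces $\nu_l<y$. Thus $T_l(y),T_{l'}(y)\ge u^2$. If $\max\nu\ge\max x+5D$, a best system under $\nu$ contributes at least $9D^2$ more. Then (6) gives
$$2u^2+9D^2<(2D+u)^2\le8D^2+2u^2,$$
which is impossible. This proves the first claim.

Raising $\nu_l$ to $\max\nu$ now gives
$$\|\nu-x\|<r(\nu)\le6D+u\le6D+\|\nu-x\|/\sqrt2,$$
and the second claim follows. ∎

*Proof of Theorem 10(ii).* Rescale so that $\delta=1$. Put
$$m=\lfloor(k-3)/2\rfloor,\qquad M=\big(m/(5\cdot10^6)\big)^{1/4},\qquad\gamma=1/(50M),$$
and take $k$ large enough that $M\ge1$. Then $m\gamma^2=2000M^2$. Use the configuration in Table 1, in which
$$\Gamma=\sum_{i\ne2}1/v_i=k-2+\gamma^{-2}\in[m,3m].$$

Table 1: A configuration with a gain of order $\sqrt k$.

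| Systems | Mean | $s_i$ | Status |
|---|---|---|---|
| System 1 | $1-3\gamma$ | $1$ | best |
| System 2 | $0$ | $\gamma/(3\sqrt\Gamma)$ | good |
| System 3 | $-4\gamma$ | $\gamma$ | bad |
| $m$ *near* systems | $-2\gamma$ | $1$ | good |
| $k-3-m$ *far* systems | $-3M$ | $1$ | bad |

Let $\alpha_1=\alpha_3=1/3$, divide the remaining third equally, and set $\sigma_i^2=\alpha_is_i^2$. Taking $j=3$ and $y=0$ in (1) shows that every allocation $\alpha'$ has
$$\mathrm{LDR}^{\rm pgs}(\alpha')\le(48\alpha_3'+3\alpha_1')/2\le24.$$
Since $M^2$ has order $\sqrt k$, it suffices to prove that $\mathrm{LDR}^A(\mu)\ge M^2/2$.

The candidate is always System 2. If $\|x-\mu\|<M$, then $|x_2|<\gamma/3$ and no far system is a leader. If System 3 is a leader, then $x$ lies in the open set
$$O=\{x:\|x-\mu\|<M,\ \max x-x_2<M\gamma\}.$$
By Theorem 3(ii), it suffices to show that System 2 is safe on $O$.

Fix $x\in O$ and put $\xi_i=x_i-x_2$. All but at most $4M^2/\gamma^2=m/500$ near systems satisfy $-3\gamma\le\xi_i\le-\gamma$; call these *regular*. Every far system has $\xi_i\le-1$ and $x_i\ge\max x-5M$.

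We also have $(\xi_i)_+\le|x_i-\mu_i|$ for every $i$. For $i\ge3$ this holds because $\mu_i<x_2$, and for $i=1$ because $\xi_1<1/50<\mu_1-x_1$. Hence
$$\sum_i(\xi_i)_+^2/v_i\le M^2.\tag{9}$$

Suppose $\nu$ is a witness against System 2. Put $\zeta_i=\nu_i-x_2$ and $h=\max\zeta$.

First, $h>1-\gamma/2$. Otherwise $\zeta_2<-\gamma/2$, and lowering all higher coordinates to $\nu_2$ would give
$$r(\nu)\le(1+|\zeta_2|)\sqrt\Gamma\le3|\zeta_2|\sqrt\Gamma/\gamma=|\zeta_2|/s_2\le\|\nu-x\|.$$

Second, at most one regular system is bad under $\nu$. Otherwise Lemma 11 with $D=4M\gamma$ would give $h<21M\gamma<1/2$.

At least $m/2$ regular systems therefore have $\zeta_i\ge h-1>-\gamma/2$. Each contributes at least $\gamma^2/4+\gamma(h-1)_+/2$ to the left side of (7). Each far system that is good under $\nu$ contributes at least $1/4$. If there are $F$ of the latter, (7) gives
$$\frac{m\gamma^2}8+\frac{m\gamma}4(h-1)_++\frac F4<2\sum_i\frac{(\xi_i)_+(\zeta_i)_+}{v_i}.\tag{10}$$

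Suppose at least two far systems are bad under $\nu$. Lemma 11 with $D=5M$ gives $\|\nu-x\|<105M$. By (9) and the Cauchy–Schwarz inequality, the right side of (10) is at most $2M(M+105M)=212M^2$. The left side is at least $250M^2$, a contradiction.

Otherwise $F\ge m-1\ge m\gamma$, so the left side of (10) is at least $m\gamma h/4>11hM\sqrt m$. By (9), the right side is at most $2hM\sqrt\Gamma<4hM\sqrt m$. This is again a contradiction, so System 2 is safe on $O$. ∎

## 5 CONCLUSION

This paper shows that optimizing the allocation does not exhaust the possible gains in the convergence rate of the PGS. For independent normal outputs, known variances and a positive static allocation, the sample-mean rule is dominated unless all but at most one of the sample means share the smallest variance. The largest gain that costs nothing elsewhere tends to an explicit constant on the random instances of Theorem 8, and has order $\sqrt k$ over all instances.

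Some questions are left unresolved. The results of Section 4 are asymptotic in $k$ and their proofs use large constants, so they do not quantify the gain for moderate numbers of systems. We have not determined the size of the gain with unknown variances, or whether Algorithm 1 is itself rate-admissible. An efficient exact test for safety and an extension to adaptive allocations would also be useful.
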